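# Equitable Division with Signed Additive Valuations via an Exact Transfer Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equitable division among $n$ agents whose additive valuations can be negative. Our main result is a transfer theorem for the pie (a circular cake). Each valuation can be replaced by one of constant sign with the same total, so that the utility vector of any connected division for the new valuations is attained *exactly* by a connected division for the original ones. As a consequence, every normalized additive instance (each agent values the whole pie at $1$) has a connected division that is both equitable and proportional. On the interval, these two properties together need exactly $n$ cuts in the worst normalized instance with $n\ge3$. Equitability alone can be achieved with $n-1$ cuts whenever all totals are nonnegative. Finally, a graphical cake guarantees a connected, equitable and proportional division for all normalized additive instances if and only if it has an Euler circuit.

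## 1 Introduction

Cake-cutting asks how to share a divisible resource among agents who disagree about the worth of its parts. Often they also disagree about which parts are desirable at all. A stretch of shoreline can contain both a beach and a polluted inlet, and a daily schedule has both convenient and inconvenient hours. When the whole resource must be assigned, valuations take both signs.

We focus on *equitability* [DS61], which asks that all agents obtain the same value from their own pieces. By itself this allows the common value to be zero or negative. It is therefore natural to ask also for *proportionality*: each of the $n$ agents should obtain at least $1/n$ of her value for the whole.

Formally, the *cake* is the interval $[0,1]$, and the *pie* is the circle obtained by identifying its endpoints. For normalized nonnegative additive valuations, Cechlárová, Doboš and Pillárová [CDP13] showed that the cake has a connected division that is equitable and proportional. Bhaskar, Sricharan and Vaish [BSV25] obtained connected equitable divisions for certain possibly negative valuations, namely their *some agent nonnegative* (SANN) instances. They showed that some additive instances are not SANN under any ordering of the agents, and asked whether connected equitable divisions exist for all additive valuations with nonnegative totals.

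On the cake they do not (Example 2). We show that on the pie, by contrast, existence results about the agents' own utilities carry over exactly from nonnegative to signed valuations. We then determine how many cuts are needed on the cake.

| | Nonnegative additive | Signed additive |
|---|---|---|
| Pie: connected, equitable and proportional | always exists | always exists (Theorem 2) |
| Cake: worst-case cuts, equitable | $n-1$ | $n-1$ (Theorem 4) |
| Cake: worst-case cuts, equitable and proportional, $n\ge3$ | $n-1$ | $n$ (Corollary 4) |
| Graphs that always allow a connected, equitable and proportional division | those with an Euler trail | those with an Euler circuit (Theorem 5) |

*Table 1: Summary of our results. The second row assumes nonnegative totals, and the other rows assume normalized valuations.*

**Our Contributions.**

- We associate with each additive valuation its *envelope*, an additive valuation of constant sign with the same total. Our transfer theorem (Theorem 1) says that the envelope utilities of any connected pie division are the true utilities of some connected pie division in the same cyclic order. It makes no assumption on the totals.

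- We deduce that the pie has a connected, equitable and proportional division when all totals equal $1$, or all equal $-1$ (Theorem 2). For arbitrary totals, $n+1$ cuts give every agent exactly $1/n$ of her total (Corollary 2). For totals equal to $1$, Theorem 2 extends to continuous valuations with externalities that dominate normalized additive ones (Theorem 3). This includes continuous submodular valuations, which need not be monotone or nonnegative.

- On the cake, $n-1$ cuts suffice for equitability when the totals are all nonnegative or all nonpositive (Theorem 4). This is the number of cuts in a connected division, although one agent may receive two intervals. For $n\ge3$ normalized agents, adding proportionality costs exactly one more cut in the worst case (Corollary 4).

- We characterize the graphical cakes on which every normalized additive instance, with any number of agents, has a connected, equitable and proportional division. They are the connected graphs in which all degrees are even (Theorem 5).

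### Related Work

For nonnegative valuations, the existence of connected equitable divisions has several proofs [CDP13, AD15, Ch17, BSV25, BV25]. For signed valuations, Avvakumov and Karasev [AK23] treat identical continuous valuations, and [BSV25] treats SANN instances. Barman and Verma [BV25] give approximation algorithms for nonnegative valuations and for identical subadditive ones. Hosseini et al. [HHSY25] study approximate equitability for indivisible items, without connectivity, when the agents agree on the sign of the total.

For general normalized signed additive valuations, the best earlier bound we know for an equitable and proportional division is $n(n-1)$ cuts. It comes from Alon's necklace-splitting theorem [A87], whose proof also applies to signed measures. Envy-free division of a partly undesirable cake is studied in [SH18, MZ19, AK21]. Our transfer theorem controls each agent's value for her own piece only, so it does not address envy.

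Two of our ideas start from [BSV25]. Their conclusion considers labeling a division by the best-off agent among those with nonempty pieces, and notes that the limit can have empty pieces. Our *balanced* cut-sets are such limit points. We follow a connected family of them around the pie until this defect disappears. Also, the ordering of agents in the proof of Theorem 4 adapts their threshold argument for split-cake instances.

The envelope is the running maximum from Riesz's rising sun lemma [R32], and our *starting points* come from the cycle lemma [DM47]. Moving several cuts so as to keep values equal is in the spirit of the mountain-climbing problem [W66].

For two agents, Theorem 1 is related to Hopf's chord theorem [H37]. Two nonatomic probability measures on the circle have an arc of any prescribed common measure $\alpha\in[0,1]$ [SW85]. Theorem 1 then shows that a plane curve from $(0,0)$ to $(1,1)$ has a chord $(\alpha,\alpha)$ or $(1-\alpha,1-\alpha)$, which is Hopf's theorem for curves.

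For background on pie-cutting, see [BBS09]. Graphical cakes were introduced by Bei and Suksompong [BS19], and our count of junction pieces extends their argument for stars.

## 2 Preliminaries

The set of agents is $N=\{1,\dots,n\}$, with $n\ge2$. We write $\Delta=\{x\in\mathbb R^n : x\ge0,\ \sum_i x_i=1\}$.

### 2.1 Browder's Theorem

We use the following parametric form of Brouwer's fixed point theorem.

**Proposition 1** (Browder [B60]). *Let $\alpha<\beta$ and let $f:[\alpha,\beta]\times\Delta\to\Delta$ be continuous. Then $\{(s,x): f(s,x)=x\}$ has a connected subset that meets both $\{\alpha\}\times\Delta$ and $\{\beta\}\times\Delta$.*

Let $\Pi:\mathbb R^n\to\Delta$ be the Euclidean projection, which is continuous. For $x\in\Delta$ and $g\in\mathbb R^n$, we have $x=\Pi(x-g)$ exactly when $\langle g,y-x\rangle\ge0$ for all $y\in\Delta$. Hence

$$x=\Pi(x-g)\quad\Longleftrightarrow\quad g_i=\min_j g_j\ \text{ for every $i$ with } x_i>0. \tag{1}$$

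### 2.2 Cake-Cutting

**Additive valuations.** An additive valuation $v_i$ is given by a continuous *cdf* $F_i:[0,1]\to\mathbb R$ with $F_i(0)=0$. The interval $[y,z]$ has value $F_i(z)-F_i(y)$, and values add over intervals with disjoint interiors. We do not assume that $F_i$ is monotone, so every integrable density is allowed. The *total* is $w_i=F_i(1)$, and an instance is *normalized* if every $w_i=1$.

We extend $F_i$ to $\mathbb R$ by $F_i(z+1)=F_i(z)+w_i$. The same formula then gives the value of any arc of the pie.

**Cut-sets.** A *cut-set* is a tuple $t=(t_0,\dots,t_n)$ of reals with

$$t_0\le t_1\le\dots\le t_n=t_0+1.$$

It represents the connected pie division in which agent $i$ receives the arc $[t_{i-1},t_i]$. Her value is $v_i(t)=F_i(t_i)-F_i(t_{i-1})$. Her piece is *empty* if its length $x_i=t_i-t_{i-1}$ is zero. Divisions in other orderings are obtained by renumbering the agents.

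We identify $t$ with $(t_0,x)\in\mathbb R\times\Delta$. Adding the same integer to all coordinates of $t$ does not change the division, but we regard the result as a different cut-set.

The cut-sets with $t_0=0$ are the connected divisions of the cake. Any cut-set with $q$ nonempty pieces gives a division of the cake with at most $q$ cuts. In that division, at most one agent receives more than one interval, and she receives a prefix and a suffix.

**Global valuations.** Following [BSV25], a *global valuation* for agent $i$ is a continuous function $u_i$ of the cut-set that vanishes whenever her piece is empty. It may depend on the other agents' pieces.

**Fairness.** A division is *equitable* if all agents have the same value for their own pieces. It is *proportional* if each agent $i$ has value at least $w_i/n$.

**Envelopes.** Suppose that $w_i\ge0$, and define

$$G_i(z)=\max_{z-1\le y\le z}F_i(y)=\max_{y\le z}F_i(y).$$

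The two maxima agree because $F_i(y-1)\le F_i(y)$. The function $G_i$ is continuous and nondecreasing, and $G_i(z+1)=G_i(z)+w_i$.

The *envelope* of $v_i$ is the additive valuation $\hat v_i$ that gives the arc $[y,z]$ the value $G_i(z)-G_i(y)$. It is nonnegative and has total $w_i$. If $w_i<0$, we define $\hat v_i$ to be the negative of the envelope of $-v_i$.

**Example 1** (Envelope). Let $v_i$ have density $-1$ on $[0,1/2]$ and $3$ on $(1/2,1]$. Then $\hat v_i$ has density $0$ on $[0,2/3]$ and $3$ on $(2/3,1]$. The undesirable part is canceled against the desirable part that follows it.

**Starting points.** When $w_i\ge0$, we fix a point $p_i$ that minimizes $F_i$ on $[0,1]$. It also minimizes $F_i$ on $[0,\infty)$. Hence every arc that starts at $p_i$ has nonnegative value for agent $i$.

We need the following facts about nonnegative valuations.

**Proposition 2.** *Consider nonnegative additive valuations on the cake.*

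*(a) Every ordering of the agents admits a connected equitable division* [CDP13, BSV25].

*(b) If the instance is normalized, then some ordering admits a connected equitable division with common value at least $1/n$* [CDP13], *and some ordering admits one with common value at most $1/n$.*

*Proof of (b).* At each step, let every remaining agent mark the longest prefix of the remaining cake that is worth at most $1/n$ to her. One agent leaves with her marked prefix, and the last agent takes what is left. If the agent with the shortest prefix always leaves, everyone gets at least $1/n$ [DS61]. If the agent with the longest prefix always leaves, everyone gets at most $1/n$.

Any two cut-sets $a,b$ with $a_0=b_0=0$ have an index $i$ with $[a_{i-1},a_i]\subseteq[b_{i-1},b_i]$: take the first $i\ge1$ with $b_i\ge a_i$. Now compare each of the two divisions above with an equitable division in the same ordering, given by (a). In the first case some agent's equitable piece contains her earlier piece, and in the second case some agent's equitable piece is contained in it. This gives the two bounds. ∎

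Part (a) fails for signed valuations, even if we may choose the ordering.

**Example 2** (No connected equitable division of the cake). Let $n\ge3$ and rescale the cake to $[0,3]$. On its three unit intervals, agent 1 has densities $(-2,7,-2)$ and agent 2 has densities $(4,-7,4)$. Every other agent has constant density $100n$. All totals are positive.

Suppose that a connected division is equitable with common value $c$. Agent 3 forces $c\ge0$, and agent 1 forces $c\le7$. So agents $3,\dots,n$ together receive length less than $0.07$.

By reflection symmetry, we may assume that agent 1 precedes agent 2. Let $z$ be the right endpoint of agent 1's piece. Enlarging their pieces to $[0,z]$ and $[z,3]$ shows that

$$|F_1(z)-c|+|1-F_2(z)-c|\le 7\cdot0.07<\tfrac12 .$$

Thus $F_1(z)>-1/2$ and $|F_1(z)+F_2(z)-1|<1/2$. The function $F_1+F_2$ equals $2z$ on $[0,1]$ and is at least $2$ on $[1,3]$. So $1/4<z<3/4$, and $F_1(z)=-2z<-1/2$, a contradiction.

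## 3 Existence of Connected Allocations of the Pie

The proof of the transfer theorem has two steps. First, we construct a connected family of cut-sets that travels several times around the pie, along which all agents with nonempty pieces miss their targets by the same amount. Second, we show that any such family contains a cut-set where this amount is nonpositive and one where it is nonnegative.

**Sweeps and balanced cut-sets.** A *sweep* is a connected subset of $\mathbb R\times\Delta$ that contains a cut-set with $t_0=-6$ and a cut-set with $t_0=6$. Given continuous functions $g_1,\dots,g_n$ of the cut-set, put

$$\lambda(t)=\min_{j\in N} g_j(t).$$

We call $t$ *balanced* if $g_i(t)=\lambda(t)$ for every agent $i$ whose piece is nonempty.

**Lemma 1.** *For any continuous $g_1,\dots,g_n$, there is a sweep consisting of balanced cut-sets.*

*Proof.* Apply Proposition 1 to $f(s,x)=\Pi(x-g(s,x))$ on $[-6,6]\times\Delta$, and use (1). ∎

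The next lemma relates true values to envelope values. It holds for every sweep.

**Lemma 2.** *Consider additive valuations with nonnegative totals. Let $a$ be a cut-set with $|a_0|\le3$, and put $c_i=\hat v_i(a)$ and $P=\{i: c_i>0\}$. Let $K$ be a sweep.*

*(a) There are $t\in K$ and $i\in N$ with $v_i(t)\le c_i$ and $t_{i-1}\ge a_0-1$.*

*(b) If $P\ne\emptyset$, there is $t\in K$ with $t_0\le a_0+1$ at which either some agent outside $P$ has a nonempty piece, or some $i\in P$ has $v_i(t)\ge c_i$.*

*Proof.* For each $i$, choose $l_i\in[a_{i-1}-1,a_{i-1}]$ and $r_i\in[a_i-1,a_i]$ with

$$F_i(l_i)=G_i(a_{i-1}),\qquad F_i(r_i)=G_i(a_i).$$

All these points lie in $[-4,4]$.

(a) The continuous function $\max_{j\in N}(t_{j-1}-l_j)$ is negative when $t_0=-6$ and positive when $t_0=6$. Since $K$ is connected, it vanishes at some $t\in K$.

At this cut-set, $t_{j-1}\le l_j\le a_{j-1}$ for all $j\in N$, and $t_n=t_0+1\le a_n$. So $t\le a$ in every coordinate. Moreover, some agent $i$ has $t_{i-1}=l_i\ge a_0-1$. For this agent,

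$$v_i(t)=F_i(t_i)-F_i(l_i)\le G_i(a_i)-G_i(a_{i-1})=c_i.$$

(b) In the same way, $\max_{j\in P}(t_j-r_j)$ vanishes at some $t\in K$. Then $t_j\le a_j$ for all $j\in P$, and $t_i=r_i$ for some $i\in P$. In particular, $t_0\le t_i\le a_0+1$.

Suppose that all agents outside $P$ have empty pieces. We claim that $t_{i-1}\le a_{i-1}$. If $P$ has an element smaller than $i$, let $h$ be the largest such element. Then $t_{i-1}=t_h\le a_h\le a_{i-1}$. Otherwise, let $h=\max P$. Then

$$t_{i-1}=t_0=t_n-1=t_h-1\le a_h-1\le a_0\le a_{i-1}.$$

This proves the claim, and therefore

$$v_i(t)=F_i(r_i)-F_i(t_{i-1})\ge G_i(a_i)-G_i(a_{i-1})=c_i. \qquad ∎$$

**Theorem 1** (Transfer theorem). *Let $v_1,\dots,v_n$ be arbitrary additive valuations on the pie. For every cut-set $a$, there is a cut-set $t$ such that*

$$v_i(t)=\hat v_i(a)\qquad\text{for all } i\in N.$$

*Proof.* If $w_i<0$, replacing $v_i$ by $-v_i$ negates both sides of the $i$th equation. So we may assume that all totals are nonnegative. Put $c_i=\hat v_i(a)\ge0$ and $P=\{i:c_i>0\}$. Shifting $a$ by an integer does not change these numbers. Define

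$$g_i(t)=\begin{cases}|v_i(t)| & \text{if } i\notin P \text{ and } t_{i-1}<p_i,\\ v_i(t)-c_i & \text{otherwise.}\end{cases}$$

If $i\notin P$ and $t_{i-1}=p_i$, then $c_i=0$ and $v_i(t)\ge0$, so the two expressions agree. Hence each $g_i$ is continuous. In both cases, $g_i(t)=0$ implies $v_i(t)=c_i$.

Let $K$ be a sweep of balanced cut-sets, given by Lemma 1.

*There is $t\in K$ with $\lambda(t)\le0$.* Shift $a$ so that $a_0\in[2,3)$, and take $t$ and $i$ from Lemma 2(a). Since $t_{i-1}\ge1\ge p_i$, we have $\lambda(t)\le g_i(t)=v_i(t)-c_i\le0$.

*There is $t\in K$ with $\lambda(t)\ge0$.* If $P=\emptyset$, take a member of $K$ with $t_0=-6$, where every $g_j$ is an absolute value. Otherwise, shift $a$ so that $a_0\in[-3,-2)$, and take $t$ from Lemma 2(b). All coordinates of $t$ are at most $a_0+2<0$, so $g_j(t)=|v_j(t)|$ for every $j\notin P$. If such an agent $j$ has a nonempty piece, then $\lambda(t)=g_j(t)\ge0$ because $t$ is balanced. If not, some $i\in P$ has $v_i(t)\ge c_i>0$. Her piece is nonempty, so $\lambda(t)=g_i(t)\ge0$.

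Since $\lambda$ is continuous and $K$ is connected, some $t\in K$ has $\lambda(t)=0$. An agent with a nonempty piece at $t$ has $g_i(t)=0$, and so $v_i(t)=c_i$. An agent with an empty piece has $-c_i=g_i(t)\ge\lambda(t)=0$, and so $c_i=0=v_i(t)$. ∎

Combining Theorem 1 with Proposition 2 gives our existence results.

**Theorem 2.** *Consider additive valuations whose totals all equal $1$, or all equal $-1$. Then some ordering of the agents admits a connected pie division that is equitable and proportional.*

*Proof.* If the totals are $1$, apply the first statement of Proposition 2(b) to the valuations $\hat v_i$. If they are $-1$, apply the second statement to the valuations $-\hat v_i$. Either way, we obtain a connected division that is equitable and proportional for the envelopes. Theorem 1 gives a connected pie division whose true utilities are the same numbers. ∎

Proposition 2(a) transfers in the same way.

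**Corollary 1.** *For additive valuations whose totals are all nonnegative or all nonpositive, every cyclic ordering of the agents admits a connected equitable pie division.*

The valuations in Theorem 1 need not be distinct. It therefore also applies when an agent receives several arcs, by treating each arc as belonging to a separate copy of that agent.

**Corollary 2.** *For arbitrary additive valuations, the pie can be divided into at most $n+1$ arcs and allocated so that every agent $i$ has value exactly $w_i/n$.*

*Proof.* First suppose that the instance is normalized and the cdfs are strictly increasing. Given an ordering, start at $0$ on the real line and let the agents take consecutive intervals, each of value $1/n$. Let $E$ be the final endpoint.

If the agent who needs the shortest interval always goes next, then the last agent values each interval at most $1/n$, so $E\le1$. If the agent who needs the longest interval always goes next, then $E\ge1$.

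These two orderings are linked by swaps of adjacent agents. We can swap $i$ and $j$ continuously, by letting $i$ take value $\theta/n$ just before $j$ and value $(1-\theta)/n$ just after $j$, for $\theta\in[0,1]$. The endpoint $E$ varies continuously, so at some moment $E=1$. At most $n+1$ intervals are then in use.

For normalized nonnegative valuations, apply this to the cdfs $(1-\eta)F_i(z)+\eta z$. Let $\eta\to0$ along a subsequence on which the sequence of owners is fixed and the cuts converge.

In general, apply the nonnegative case to the valuations $\hat v_i/w_i$, using length instead when $w_i=0$. Every agent then has envelope value $w_i/n$, since $\hat v_i$ vanishes identically when $w_i=0$. Now apply Theorem 1 with one copy of an agent for each arc. ∎

A lower bound on the common value needs only part (b) of Lemma 2. This lets us go beyond additive valuations.

**Theorem 3.** *For any normalized additive valuations $v_1,\dots,v_n$, there is an ordering of the agents with the following property. If $u_1,\dots,u_n$ are global valuations with $u_i(t)\ge v_i(t)$ for all $i$ and all cut-sets $t$ in this ordering, then some cut-set satisfies*

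$$u_1(t)=\dots=u_n(t)\ge 1/n.$$

*Proof.* Apply the shortest-prefix procedure from the proof of Proposition 2 to the envelopes. It gives an ordering and a cut-set $a$ with $a_0=0$ and $\hat v_i(a)\ge1/n$ for all $i$.

Take a sweep of balanced cut-sets for $g_i=u_i$. By Lemma 2(b) with $P=N$, it contains a cut-set $t$ at which some agent $i$ has $v_i(t)\ge1/n$. Her piece is nonempty, so $\lambda(t)=u_i(t)\ge1/n$. An agent $j$ with an empty piece would have $u_j(t)=0<\lambda(t)$, which is impossible. So all pieces are nonempty, and every agent has value $\lambda(t)$. ∎

A valuation $u$ on finite unions of intervals, taken up to finite sets, is *submodular* if $u(\emptyset)=0$ and $u(S)+u(T)\ge u(S\cup T)+u(S\cap T)$ for all $S,T$.

**Corollary 3.** *Suppose that each agent has a submodular valuation that gives the whole pie value $1$, and that her value for an arc is continuous in its endpoints. Then the pie has a connected division that is equitable and proportional.*

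*Proof.* Let $v_i$ have cdf $F_i(z)=u_i([0,z])$. For $0\le y\le z\le1$, submodularity gives

$$u_i([y,z])+F_i(y)\ge F_i(z),\qquad u_i([0,y]\cup[z,1])+F_i(z)\ge 1+F_i(y).$$

Thus $u_i\ge v_i$ on every arc, and Theorem 3 applies. ∎

## 4 The Interval and Other Graphical Cakes

**Equitability on the interval.** Corollary 1 gives an equitable division of the cake with $n$ cuts. We can save one cut, even though Example 2 shows that we cannot always make the division connected.

**Theorem 4.** *For additive valuations whose totals are all nonnegative or all nonpositive, the cake has an equitable division with at most $n-1$ cuts. It can be chosen so that either it is connected, or all values are zero, some piece is empty, and only one agent receives two intervals. The bound $n-1$ is optimal.*

*Proof.* Identical uniform valuations require $n-1$ cuts. For the upper bound, we may assume that all totals are nonnegative. Order the agents so that $0\le p_1\le\dots\le p_n\le1$. For $x\in\Delta$, put

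$$\sigma(x)=\max_{i\in N}\Big(p_i-\sum_{j<i}x_j\Big).$$

We claim that at the cut-set $t=(\sigma(x),x)$, some agent has a nonempty piece of nonnegative value. By construction, $t_{i-1}\ge p_i$ for all $i$, with equality for at least one agent. Suppose that agent $i$ has equality and an empty piece. If $i<n$, then $p_{i+1}\le t_i=p_i\le p_{i+1}$. If $i=n$, then $p_1\le t_0=p_n-1\le p_1$. So equality passes to the next agent in cyclic order, and it eventually reaches an agent with a nonempty piece. That piece begins at her starting point, which proves the claim.

Let $b$ be the barycenter of $\Delta$. Write each $y\in\Delta$ as $y=b+\rho(x-b)$, with $x$ on the boundary of $\Delta$ and $\rho\in[0,1]$. Define a continuous map $\Phi:\Delta\to\mathbb R\times\Delta$ by

$$\Phi(y)=\begin{cases}\big(0,\ b+2\rho(x-b)\big) & \text{if } \rho\le1/2,\\ \big((2\rho-1)\sigma(x),\ x\big) & \text{if } \rho\ge1/2.\end{cases}$$

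By Brouwer's theorem, some $y$ satisfies $y=\Pi\big(y-v(\Phi(y))\big)$, where $v=(v_1,\dots,v_n)$. Put $t=\Phi(y)$ and $\lambda=\min_j v_j(t)$. By (1), $v_i(t)=\lambda$ whenever $y_i>0$.

If $\rho<1$, then all $y_i$ are positive, so $t$ is equitable. If $\rho=1$, then $y=x$, so every agent with a nonempty piece has value $\lambda$. The claim gives $\lambda\ge0$, and an empty piece gives $\lambda\le0$. So $t$ is again equitable.

If $\rho\le1/2$, then $t$ is a connected division of the cake. Otherwise some piece is empty, so the common value is zero. At most $n-1$ arcs are then nonempty, and they require at most $n-1$ cuts. ∎

**Graphical cakes.** We use the model of [BS19]. A *graphical cake* is a finite connected graph $\Gamma$ with $m\ge1$ edges, each of which is a copy of $[0,1]$. Loops and parallel edges are allowed. An additive valuation has a continuous cdf on each edge. A piece is a finite union of closed intervals of positive length, each within an edge. The pieces of a division cover $\Gamma$, and any two share only finitely many points. Thus the cake is a single edge and the pie is a single loop. We write $2k$ for the number of vertices of odd degree.

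A *segment* of a piece is a maximal interval of that piece within one edge. Different segments of a piece can meet only at a vertex. So if a piece is connected, any segment of it that contains no endpoint of its edge is the whole piece.

Each of the two ends of an edge is *owned* by exactly one piece, namely the piece that covers a short interval at that end. We call a piece a *junction piece* if it owns at least two edge-ends at the same vertex. The number of junction pieces is at most

$$\sum_{\text{vertices }z}\lfloor \deg(z)/2\rfloor=m-k. \tag{2}$$

Any other nonempty connected piece is a single segment, and we call it *plain*.

**Lemma 3.** *Suppose that $\Gamma$ has a vertex of odd degree and $n\ge\max\{3,m+1\}$. Then some normalized additive instance with $n$ agents has no connected division that is equitable and proportional.*

*Proof.* We scale all totals to $n$, so that proportionality means value at least $1$. Put

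$$q=n-m,\qquad \varepsilon=\frac1{10n},\qquad \delta=\frac{\varepsilon}{3m},\qquad \gamma=2\varepsilon-(m-1)\delta\ge\frac{5\varepsilon}3 .$$

Choose an edge $e$ and split it, from left to right, into intervals $X,Y,Z$. Agents $1,\dots,n-1$ share a valuation $\nu$ with

$$\nu(X)=1+\varepsilon,\qquad \nu(Y)=-\gamma,\qquad \nu(Z)=q+\varepsilon,$$

and with value $1-\delta$ for each other edge. Each of these amounts is spread uniformly, and they sum to $n$. Every prefix and every suffix of $e$ has nonnegative $\nu$-value. Agent $n$ has value $n$ spread uniformly on $Y$, and zero density elsewhere.

Suppose that a connected division gives every agent value $c\ge1$. Let $S$ be a segment of agent $n$ that overlaps $Y$ in positive length. Let $L$ and $R$ be the parts of $e$ to the left and right of $S$. Let $j$ and $j'$ be the numbers of plain pieces of agents $1,\dots,n-1$ that lie in $L$ and in $R$, respectively.

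None of these agents has a plain piece in another edge, since that edge is worth less than $1$. By (2) and $k\ge1$,

$$j+j'\ge(n-1)-(m-1)=q.$$

Every segment in $L$ except the leftmost contains no endpoint of $e$. It is therefore the whole piece of an agent other than $n$, and has $\nu$-value $c$. The leftmost segment is a prefix of $e$, so it has nonnegative $\nu$-value, and this value is $c$ if it is one of the $j$ counted pieces. Hence $\nu(L)\ge jc$, and symmetrically $\nu(R)\ge j'c$. Since $S$ overlaps $Y$, we obtain

$$jc\le\nu(L)\le1+\varepsilon,\qquad j'c\le\nu(R)\le q+\varepsilon .$$

Thus $j\le1$ and $j'\le q$, and so $j=1$ or $j'=q$. In either case $c\le1+\varepsilon$. Consequently, $S$ contains at most a fraction $c/n<2/5$ of $Y$.

Suppose that $j=1$, so that $\nu(L)\ge\nu(X)-\varepsilon>0$. Then either the left endpoint of $S$ lies in $X$ and $\nu(S\cap X)\le\varepsilon$, or it lies in the first $\varepsilon/\gamma\le3/5$ of $Y$. In both cases, the right endpoint of $S$ lies in $Y$. So $S$ contains no endpoint of $e$, and $\nu(S)\le\varepsilon$. If instead $j'=q$, then $\nu(R)\ge\nu(Z)-\varepsilon>0$, and the mirror argument gives the same conclusion.

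Therefore $S$ is the whole piece of agent $n$. Summing $\nu$ over all pieces gives

$$n=(n-1)c+\nu(S)\le(n-1)(1+\varepsilon)+\varepsilon<n,$$

a contradiction. ∎

**Corollary 4.** *For $n\ge3$ agents with normalized additive valuations, the cake always has an equitable and proportional division with $n$ cuts, and some instances have none with fewer.*

*Proof.* Theorem 2 gives the upper bound. A proportional division gives every agent a nonempty piece, so it is connected if it uses at most $n-1$ cuts. Lemma 3 with $m=1$ now gives the lower bound. ∎

**Theorem 5.** *A graphical cake $\Gamma$ admits a connected, equitable and proportional division for every normalized additive instance, with any number of agents, if and only if it has an Euler circuit. For nonnegative normalized additive instances, the corresponding condition is that it has an Euler trail (possibly closed).*

*Proof.* An Euler circuit is a continuous map from the pie onto $\Gamma$ that traverses each edge once. Pull the valuations back along this map and apply Theorem 2. The images of the arcs are connected pieces with the same values. If there is no Euler circuit, then some vertex has odd degree, and Lemma 3 applies.

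For nonnegative valuations, an Euler trail and Proposition 2(b) give the required division in the same way. If there is no Euler trail, then $k\ge2$. Take $n\ge m$ identical agents with total $n$. Give value $1-1/m$ to every edge but one, and put the remaining value, which is less than $n-m+2$, on the last edge. Spread each value uniformly.

A connected proportional division then has at most $n-m+1$ plain pieces. By (2), it has at most $m-2$ junction pieces. This gives fewer than $n$ pieces in all, a contradiction. ∎

## 5 Conclusion

We showed that on the pie, signed additive valuations attain every utility vector that their envelopes attain. This gave connected, equitable and proportional pie divisions for all normalized instances. We also obtained tight cut bounds for the cake and a classification of graphical cakes.

The ordering in Theorem 3 depends only on the envelopes and is easy to compute. As Barman and Verma [BV25] do for nonnegative valuations, we can therefore search for the cuts by dynamic programming.

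**Proposition 3.** *Consider normalized additive valuations with $\Lambda$-Lipschitz cdfs, and let $\varepsilon\in(0,1)$. With a number of value queries and arithmetic operations polynomial in $n$, $\Lambda$ and $1/\varepsilon$, one can find a connected pie division in which all values are at least $1/n-\varepsilon$ and differ by at most $\varepsilon$.*

*Proof.* Let $M=\lceil4\Lambda/\varepsilon\rceil$. Query each cdf at the multiples of $1/M$, and replace it by its linear interpolation. This preserves the Lipschitz bound and the values of grid arcs. The envelopes now have piecewise linear cdfs with $O(M)$ pieces, so we can compute the ordering from the proof of Theorem 3.

That theorem, with $u_i=v_i$, gives an equitable and proportional cut-set for the interpolated instance in this ordering. Rounding its coordinates down to the grid changes each value by at most $\varepsilon/2$. So some grid cut-set has all its values in $[c,c+\varepsilon]$, where $c\ge1/n-\varepsilon$ is some agent's value for a grid arc.

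Try all $O(nM^2)$ such candidates $c$ and all $M$ grid points $t_0\in[0,1)$. For $i=1,\dots,n$, compute the grid points $t_i\le t_0+1$ that can be reached by giving the first $i$ agents consecutive arcs with values in $[c,c+\varepsilon]$. Some trial reaches $t_n=t_0+1$, and backtracking gives the division. ∎

Several questions remain. Can an exact equitable and proportional pie division be computed in polynomial time for normalized piecewise constant signed densities? Which graphical cakes guarantee connected equitable divisions, without proportionality, whenever all totals are positive? Corollary 1 gives this guarantee for graphs with an Euler circuit, and Example 2 rules out the interval. Finally, is there a transfer theorem that uses few additional cuts and also preserves the agents' values for each other's pieces? Such a result would apply to envy-freeness.
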